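\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\las}{las}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title[The gain of the covering hierarchy]{The gain of the semidefinite
covering hierarchy over the volume bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constant factors, by how much the steps of the
covering hierarchy of Riener, Rolfes and Vallentin exceed the volume
bound on the sphere.

Fix $n\ge2$ and a cap radius $r\in(0,\pi)$ other than $\pi/2$. For every
admissible separation parameter $\eps$ and every step $t\ge2$, the gain
on $S^n$ has order $\tau^{1+1/n}$, where $\tau=\min\{1,t\eps^{n/2}\}$.
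At the second step this is the order of the optimal $L^2$ cap
discrepancy of $\eps^{-n}$ points. For axis-parallel cubes of a fixed
size that do not tile the torus $\R^n/\Z^n$, the gain has order $\tau^2$
up to a power of $\log(2/\tau)$.
\end{abstract}

\maketitle

\section{Introduction}

Let $(X,d)$ be a compact homogeneous metric space with invariant
probability measure $\omega$. The \emph{covering number}
$\mathcal N(X,r)$ is the least size of a set $Z$ such that the closed
balls $\Bb(z,r)$, $z\in Z$, cover $X$. If $\omega_r$ is the measure of one
such ball, then $\mathcal N(X,r)\ge1/\omega_r$. This is the \emph{volume
bound}.

\medskip

Riener, Rolfes, Vallentin \cite{RRV}, building on the packing hierarchy
of de Laat, Vallentin \cite{LV}, introduced semidefinite programs with
values $\las_1\le\las_2\le\dots\le\mathcal N(X,r)$. These depend on a
parameter $\eps>0$. We call $\eps$ \emph{admissible} if the open balls of
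radius $\eps$ around the centers of some minimum covering are disjoint.
All sufficiently small $\eps$ are admissible. In \cite{RRV} it is proved
that the first step equals the volume bound, and that step $\alpha$ equals
the covering number, where $\alpha$ is the packing number of $X$ for
radius $\eps$. About the size of the steps in between, the paper reports
only that experiments of Leijenhorst show a strong dependence on $\eps$.

\medskip

In this paper we find the order of magnitude of the gain over the volume
bound at all of these steps, for the sphere. Let $X=S^n$ with $n\ge2$, and
let $0<r<\pi$, $r\ne\pi/2$. Then $\alpha\asymp\eps^{-n}$, and we show that
for all admissible $\eps$ and all $t\ge2$
\begin{equation}\label{eq:intro}
 \las_t-\frac1{\omega_r}\;\asymp\;
 \min\Big\{1,\frac t{\sqrt\alpha}\Big\}^{1+1/n},
\end{equation}
with constants depending only on $n$ and $r$. So the second step is
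always strictly better than the volume bound, but only by an amount of
order $\alpha^{-1/2-1/(2n)}$. By theorems of Beck \cite{Beck} and
Stolarsky \cite{Sto}, this is also the order of the smallest $L^2$ cap
discrepancy of $\alpha$ points. Step $t\le\sqrt\alpha$ corresponds in the
same way to $\alpha/t^2$ points. In particular, a gain of constant size
appears exactly when $t$ reaches order $\sqrt\alpha$.

The exponent depends on the shape of the balls. For axis-parallel cubes
that do not tile the torus, it is $2$ in place of $1+1/n$, up to a
logarithmic factor. This parallels the difference between balls and boxes
in discrepancy theory.

\medskip

We know of no earlier estimates of this kind for the covering hierarchy.
Gijswijt, Polak \cite{GP} computed related semidefinite bounds for
covering codes, and Chlamt\'a\v c, Friggstad, Georgiou \cite{CFG} studied
lift-and-project methods for finite set cover. The closest results concern
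symmetric knapsack and set cover instances on the Boolean cube. There
Kurpisz \cite{Kur} and Kurpisz, Potechin, Wirth \cite{KPW} showed that
the first exact step is the square root of the number of variables, up to
a logarithmic factor. These arguments exploit invariance under all
permutations of the variables, which geometric instances do not have.

Several ingredients of our proofs have precedents. Kurpisz, Lepp\"anen,
Mastrolilli \cite{KLM} obtained feasible solutions by giving small weight
to very large sets. We use the symmetrization of Minsky, Papert
\cite{MP}, interpolation at perfect squares as in \v Spalek \cite{Spa},
and Haar functions as in Roth \cite{Roth}. Our certificate has to avoid
the small Gegenbauer coefficients of a cap of fixed radius. The same
obstacle appears in the work of Bilyk, Mastrianni, Steinerberger
\cite{BMS} and Brandolini, Gariboldi, Gigante, Monguzzi \cite{BGGM} on
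single radius discrepancy. No discrepancy theorem is used in the proofs.

\medskip

In Section~\ref{sec:hierarchy} we recall the hierarchy and state the
results, Theorems~\ref{thm:sphere} and~\ref{thm:torus}. In
Section~\ref{sec:primal} we prove the upper bounds by constructing
feasible solutions. In Section~\ref{sec:dual} we prove the lower bounds by
constructing dual certificates.

\section{The covering hierarchy}\label{sec:hierarchy}

From now on $X$ is either $S^n$ with the geodesic distance, or
$\R^n/\Z^n$ with the distance induced by the maximum norm. The letters
$c$ and $C$ denote positive constants that depend only on $n$ and $r$ and
may change from line to line.

\subsection{Definition and results}

A \emph{packing} is a finite subset of $X$ with pairwise distances at
least $2\eps$. Let $I_t$ be the compact space of packings with at most $t$
points, with the Hausdorff distance and with $\emptyset$ as an isolated
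point. For a kernel $K$ on $I_t$, respectively on $I_{t-1}$, and for
$S\in I_{2t}$, put
\[
\begin{split}
 A_tK(S)&=\sum_{J\cup J'=S}K(J,J'),\\
 B^z_{t-1}K(S)&=\sum_{x\in\Bb(z,r)}\ \sum_{J\cup J'\cup\{x\}=S}K(J,J')
   -\sum_{J\cup J'=S}K(J,J').
\end{split}
\]
A nonnegative Radon measure $\lambda$ on $I_{2t}$ is \emph{feasible} if
$\lambda(\{\emptyset\})=1$ and if $\int A_tK\,d\lambda\ge0$ and
$\int B^z_{t-1}K\,d\lambda\ge0$ for all $z\in X$ and all continuous
positive definite kernels $K$. The value $\las_t$ is the infimum, over
feasible $\lambda$, of the measure of the set of one-point packings. For
admissible $\eps$ we have $\las_t\le\mathcal N(X,r)$, see \cite{RRV}.

We write
\[
 \tau=\min\{1,\,t\eps^{n/2}\}.
\]

\begin{theorem}\label{thm:sphere}
Let $X=S^n$ with $n\ge2$, and let $0<r<\pi$, $r\ne\pi/2$. For every
admissible $\eps$ and every $t\ge2$,
\[
 c\,\tau^{1+1/n}\le\las_t-\frac1{\omega_r}\le C\,\tau^{1+1/n}.
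\]
\end{theorem}

\begin{theorem}\label{thm:torus}
Let $X=\R^n/\Z^n$ with $n\ge1$, and let $0<r<1/2$, $1/(2r)\notin\Z$. For
every admissible $\eps$ and every $t\ge2$,
\[
 c\,\tau^2\le\las_t-\frac1{\omega_r}\le C\,\tau^2\big(\log(2/\tau)\big)^n.
\]
\end{theorem}

The radii $r=\pi/2$ and $r=1/(2k)$ have to be excluded. For them the balls
tile $X$, so every step equals the volume bound. The case $n=1$ of
Theorem~\ref{thm:torus} treats the circle.

\subsection{Polynomials on packings}

A \emph{polynomial of degree at most $k$} is a function on packings of the
form
\[
 F(R)=\sum_{S\subseteq R,\ |S|\le k}a(S),
\]
where $a$ is a bounded Borel function on $I_k$. By M\"obius inversion, $F$
determines its coefficient function $a$. Degrees add at most under
multiplication. A measure $\lambda$ on $I_{2t}$ defines the linear
functional $L(F)=\int a\,d\lambda$ on polynomials of degree at most $2t$.

For a bounded Borel function $\phi$ on $X$ let
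$m_\phi(R)=\sum_{x\in R}\phi(x)$. If $\phi$ is the indicator function of
$V$ we write $m_V$, and we abbreviate $m=m_X$ and $m_z=m_{\Bb(z,r)}$. The
objective value of $\lambda$ is $L(m)$.

\begin{lemma}\label{lem:poly}
A nonnegative measure $\lambda$ is feasible if and only if $L(1)=1$ and
\[
 L(f^2)\ge0\quad(\deg f\le t),\qquad
 L((m_z-1)f^2)\ge0\quad(\deg f\le t-1,\ z\in X).
\]
\end{lemma}

\begin{proof}
If $f$ has coefficient function $a$, then $f^2$ and $(m_z-1)f^2$ have
coefficient functions $A_t(a\otimes a)$ and $B^z_{t-1}(a\otimes a)$. By
Mercer's theorem, a continuous positive definite kernel is a uniformly
convergent sum of kernels $a\otimes a$ with continuous $a$. So feasibility
is equivalent to the stated conditions for continuous $a$. These
conditions are preserved under bounded pointwise limits, by dominated
convergence. Hence they extend to all bounded Borel $a$.
\end{proof}

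Let $\Sigma_k$ be the cone of finite sums of squares of polynomials of
degree at most $k$. Then $\Sigma_k\Sigma_l\subseteq\Sigma_{k+l}$, and a
feasible $L$ is nonnegative on $\Sigma_t$.

\begin{lemma}\label{lem:sos}
\begin{enumerate}
\item[(a)] For every Borel set $V$ we have $m_V\in\Sigma_1$. If $L$ is
feasible, $\phi\ge0$ and $\sigma\in\Sigma_{t-1}$, then
$L(m_\phi\sigma)\ge0$.
\item[(b)] Let $V$ be a disjoint union of at most $\ell$ Borel sets of
diameter less than $2\eps$, where $\ell\ge2$. Let $u=m_V$, and let $p$ be
a real univariate polynomial of degree at most $k$. If $p\ge0$ on
$[0,\ell]$, then $p(u)\in\Sigma_k$. If $p\ge0$ on $[1,\ell]$, then
$u\,p(u)\in\Sigma_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $V$ has diameter less than $2\eps$, then $m_V=m_V^2$. Part (a) follows
by subdividing $V$, and by approximating $\phi$ uniformly by nonnegative
simple functions.

In (b) we can write $u=x_1+\dots+x_\ell$ with $x_j=x_j^2$ of degree at
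most one. Then $u$ and $\ell-u=\sum_j(1-x_j)^2$ lie in $\Sigma_1$, and
$u(u-1)=\sum_{j\ne j'}(x_jx_{j'})^2$ lies in $\Sigma_2$. Let
$b\in\{0,1\}$. A polynomial that is nonnegative on $[b,\ell]$ factors into
quadratics that are nonnegative on $\R$ and nonnegative combinations of
$x-b$ and $\ell-x$. So it is a sum of terms $(x-b)^i(\ell-x)^jq(x)^2$ with
$i,j\in\{0,1\}$ and $i+j+2\deg q\le k$. Both claims follow.
\end{proof}

\section{Feasible solutions close to the volume bound}\label{sec:primal}

Our feasible solution has two parts. The first has objective value exactly
$1/\omega_r$ and violates the constraints. The second is a random
covering with about $\tau^{-2}$ points, taken with a small weight. It
repairs the violations, because a polynomial of degree $t$ that is small
on the random covering must have small coefficients of degree zero and
one.

\subsection{Extrapolation from large sets}

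Let $\mathcal K=\{2,3\}\cup\{1^2,2^2,\dots,(2t)^2\}$, and let $\mu$ be the
probability distribution on $\mathcal K$ with $\mu_k$ proportional to
$k^{-2}$. Since $\sum_{k\in\mathcal K}1/k<3$ and $1\in\mathcal K$, the
mean of $\mu$ is less than $3$.

\begin{lemma}\label{lem:extra}
For every real polynomial $P$ of degree at most $2t$ and every $M\ge1$,
\[
 |P(0)|\le C\sum_{k\in\mathcal K}\mu_k|P(Mk)|,\qquad
 |P(1)-P(0)|\le\frac CM\sum_{k\in\mathcal K}\mu_k|P(Mk)|.
\]
\end{lemma}

\begin{proof}
Lagrange interpolation gives $P(x)=\sum_ke_k(x/M)P(Mk)$, where
\[
 e_k(y)=e_k(0)\prod_{k'\ne k}\Big(1-\frac y{k'}\Big),\qquad
 e_k(0)=\prod_{k'\ne k}\frac{k'}{k'-k}.
\]
For $0\le y\le1$ the first product lies between $1-3y$ and $1$. So it
suffices to show $|e_k(0)|\le Ck^{-2}$. For $k=i^2$ we have
\[
 |e_k(0)|=\frac6{|(k-2)(k-3)|}\cdot\frac{2\,((2t)!)^2}{(2t-i)!\,(2t+i)!}
 \le\frac{12}{|(k-2)(k-3)|}.
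\]
For $k\in\{2,3\}$ we have $|e_k(0)|\le3\prod_{j\le2t}j^2/|j^2-k|$, which
is bounded because the infinite product converges.
\end{proof}

\subsection{The construction}

If $\tau$ exceeds a positive constant, the upper bounds in both theorems
follow from $\las_t\le\mathcal N(X,r)$. So we assume that $\tau$, and
hence $\eps$, is sufficiently small.

Fix a maximal $(r/4)$-separated set $v_1,\dots,v_N$ in $X$. The patches
$\Bb(v_i,r/16)$ have mutual distance at least $r/8\ge2\eps$, and every
closed ball of radius $r$ contains one of them. Let
$Q=\{0,\dots,2^D-1\}^n$, where $2^D\asymp1/\eps$. By placing a grid in a
bi-Lipschitz chart we obtain injective maps
$\iota_i\colon Q\to\Bb(v_i,r/16)$ whose images are packings and which
satisfy
\[
 d(\iota_i(\xi),\iota_i(\xi'))\le C2^{-D}\|\xi-\xi'\|_\infty .
\]
On the torus we take axis-parallel grids. The union of the images is a
packing. Put
\[
 M=\lfloor |Q|/(8t^2)\rfloor,\qquad\text{so that $M\ge2$ and
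 $M\asymp\tau^{-2}$.}
\]

We equip $Q$ with the uniform probability measure. The $L^2$ norm is
denoted by $\|\cdot\|$, and the mean of a function $\phi$ by $\bar\phi$. A
\emph{layer} $\Lambda$ is a partition of $Q$ into $|\Lambda|$ blocks of
equal size, each of which is split into two equal halves. Each block
carries the function that is $1$ on one half, $-1$ on the other, and $0$
elsewhere. Let $\Delta_\Lambda$ be the orthogonal projection onto the span
of these functions.

Let $g$ be a Haar random element of $\mathrm O(n+1)$, respectively a
uniformly random translation of the torus. For $z\in X$ define the random
function $\chi\colon Q\to\{0,1\}$ by $\chi(\xi)=1$ if and only if
$g\iota_1(\xi)\in\Bb(z,r)$. Its distribution does not depend on $z$.

The gain of the hierarchy is bounded by the cost of expanding $\chi$ in
layers.

\begin{lemma}\label{lem:primal}
Let $\mathcal H$ be a nonempty finite family of layers, and let
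$\rho_\Lambda$ and $\rho_0$ be positive numbers with
\[
 |\Lambda|\,\E\|\Delta_\Lambda\chi\|^2\le\rho_\Lambda^2
 \quad(\Lambda\in\mathcal H),\qquad
 \E\Big\|\chi-\bar\chi-\sum_{\Lambda\in\mathcal H}\Delta_\Lambda\chi
 \Big\|^2\le\rho_0^2 .
\]
Put $\rho=\sum_\Lambda\rho_\Lambda$ and
$\delta=(1+\rho)/M+\rho_0/\sqrt M$. Then
$\las_t\le1/\omega_r+C\delta$.
\end{lemma}

\begin{proof}
\emph{The random covering.} Choose $g$, and independently choose
$\Lambda\in\mathcal H$ with probability $\rho_\Lambda/\rho$. In every
block of $\Lambda$ select one half, uniformly and independently. Let $Z_1$
be the image under $g\iota_1$ of the union of the selected halves, and let
$Z_i=g\iota_i(Q)$ for $i\ge2$. Choose $k_1,\dots,k_N$ independently
according to $\mu$. Let $R$ be the union of independent, uniformly random
subsets of the $Z_i$ of sizes $Mk_i$. These exist because
$4t^2M\le|Q|/2$. The set $R$ is a packing, and
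\begin{equation}\label{eq:R}
 m_z(R)\ge M\quad\text{for all }z\in X,\qquad \E|R|\le3NM.
\end{equation}

Let $\E'$ be the conditional expectation given $g$, $\Lambda$ and $Z_1$,
and let $F$ be a polynomial of degree at most $2t$. Consider the mean of
$F$ on the union of uniformly random subsets of the $Z_i$ of sizes $s_i$.
A fixed $j$-element subset of $Z_i$ is included with probability
$\binom{s_i}j/\binom{|Z_i|}j$. So this mean is a polynomial of degree at
most $2t$ in each $s_i$. Applying Lemma~\ref{lem:extra} in each of the $N$
variables gives
\begin{equation}\label{eq:F}
 |F(\emptyset)|\le C\,\E'|F(R)|,\qquad
 \Big|\avg_{x\in Z_1}F(\{x\})-F(\emptyset)\Big|\le\frac CM\,\E'|F(R)|.
\end{equation}

\emph{Bounds for the low coefficients.} Let $f$ have degree at most $t$.
Put $f_0=f(\emptyset)$, $f_1(x)=f(\{x\})-f_0$ and $T=\E f(R)^2$. By
\eqref{eq:F} with $F=f$,
\begin{equation}\label{eq:f}
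 f_0^2\le C\,\E'f(R)^2,\qquad
 (\avg_{Z_1}f_1)^2\le CM^{-2}\,\E'f(R)^2 .
\end{equation}
By \eqref{eq:F} with $F=f^2$, the average of $2f_0f_1+f_1^2$ over $Z_1$ is
at most $CM^{-1}\E'f(R)^2$. Together with \eqref{eq:f} this shows
$\avg_{Z_1}f_1^2\le CM^{-1}\E'f(R)^2$. A uniformly random point of $Z_1$
has distribution $\omega$. Therefore
\begin{equation}\label{eq:three}
 f_0^2\le CT,\qquad
 \Big|\int f_1\,d\omega\Big|\le\frac{C\sqrt T}M,\qquad
 \int f_1^2\,d\omega\le\frac{CT}M .
\end{equation}

Now put $\phi(\xi)=f_1(g\iota_1(\xi))$. Fix $g$ and $\Lambda$. Then
$\avg_{Z_1}f_1-\bar\phi$ is a sum of $|\Lambda|$ terms with independent
random signs. The mean of $(\avg_{Z_1}f_1)^2$ over these signs is
\[
 \bar\phi^2+|\Lambda|^{-1}\|\Delta_\Lambda\phi\|^2 .
\]
Let $T_\Lambda$ be the conditional expectation of $f(R)^2$ given
$\Lambda$. From \eqref{eq:f} and \eqref{eq:three} we get, for each fixed
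$\Lambda\in\mathcal H$,
\[
 \E\bar\phi^2\le\frac{CT}{M^2},\qquad
 \E\|\Delta_\Lambda\phi\|^2\le\frac{C|\Lambda|T_\Lambda}{M^2},\qquad
 \E\|\phi\|^2\le\frac{CT}M .
\]
We have $\int_{\Bb(z,r)}f_1\,d\omega=\E\langle\chi,\phi\rangle$. Split
$\chi$ into $\bar\chi$, the $\Delta_\Lambda\chi$ and the remainder, and
apply the Cauchy--Schwarz inequality to each part. This gives
\begin{equation}\label{eq:ball}
 \Big|\int_{\Bb(z,r)}f_1\,d\omega\Big|
 \le\frac CM\Big(\sqrt T+\sum_\Lambda\rho_\Lambda\sqrt{T_\Lambda}\Big)
  +C\rho_0\sqrt{\frac TM}
 \le C\delta\sqrt T,
\end{equation}
where the last step uses
$\sum_\Lambda(\rho_\Lambda/\rho)T_\Lambda=T$ and Jensen's inequality.

\emph{The feasible solution.} Let
\[
 L_0(F)=F(\emptyset)+\frac1{\omega_r}
   \int\big(F(\{x\})-F(\emptyset)\big)\,d\omega(x),
 \qquad
 L(F)=\frac{L_0(F)+\eta\,\E F(R)}{1+\eta}.
\]
Here $\eta=C_1\delta/M$, and $C_1$ is a large constant. The functional
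$L_0$ comes from a unit mass at $\emptyset$ and the measure
$\omega/\omega_r$ on one-point packings. Evaluation at $R$ comes from the
counting measure on the subsets of $R$. So $L$ comes from a nonnegative
measure on $I_{2t}$, and $L(1)=1$.

By completing the square and using \eqref{eq:three},
\[
 L_0(f^2)=f_0^2+\frac1{\omega_r}\int(2f_0f_1+f_1^2)\,d\omega
 \ge-\frac1{\omega_r^2}\Big(\int f_1\,d\omega\Big)^2\ge-\frac{CT}{M^2}.
\]
Since $\delta\ge1/M$, we have $\eta T\ge C_1T/M^2$. Next let
$\deg f\le t-1$. By \eqref{eq:three} and \eqref{eq:ball},
\[
 L_0((m_z-1)f^2)=-\frac1{\omega_r}\int_{X\setminus\Bb(z,r)}
   (2f_0f_1+f_1^2)\,d\omega\ge-C\delta T,
\]
whereas \eqref{eq:R} gives
\[
 \eta\,\E\big[(m_z(R)-1)f(R)^2\big]\ge\eta(M-1)T\ge C_1\delta T/2 .
\]
So for large $C_1$ the conditions of Lemma~\ref{lem:poly} hold. Finally,
$L(m)\le1/\omega_r+3NC_1\delta$ by \eqref{eq:R}.
\end{proof}

\subsection{Caps and cubes}

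Let $K=\lfloor\log_2M\rfloor$, so that $1\le K\le Dn$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sphere}]
Bisect $Q$ repeatedly, cycling through the $n$ coordinate directions.
After $j$ rounds there are $2^j$ boxes, and their images under $g\iota_1$
have diameter at most $C2^{-j/n}$. Let $\Pi_j$ be the operator that
averages over these boxes. Let $\Lambda_j$ be the layer that has these
boxes as blocks and the boxes of the next round as halves. Then
$\Delta_{\Lambda_j}=\Pi_{j+1}-\Pi_j$.

The function $\chi-\Pi_j\chi$ is bounded by $1$. It vanishes on a box
unless the image of the box has points both inside and outside
$\Bb(z,r)$. In that case the image of any fixed point of the box lies
within $C2^{-j/n}$ of the boundary of the cap, which has probability at
most $C2^{-j/n}$. Hence
\[
 \E\|\Delta_{\Lambda_j}\chi\|^2\le\E\|\chi-\Pi_j\chi\|^2\le C2^{-j/n}.
\]
We apply Lemma~\ref{lem:primal} to the layers $\Lambda_j$, $0\le j<K$,
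with $\rho_{\Lambda_j}=C2^{j(n-1)/(2n)}$ and $\rho_0=CM^{-1/(2n)}$. Since
$n\ge2$, we have $\rho\le CM^{(n-1)/(2n)}$. Thus
$\delta\le CM^{-(n+1)/(2n)}\le C\tau^{1+1/n}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:torus}]
Define $\Pi_j$ as above for the one-dimensional grid. Put
$\Gamma_{-1}=\Pi_0$ and $\Gamma_j=\Pi_{j+1}-\Pi_j$ for $0\le j<D$. For
$\mathbf j\in\{-1,\dots,D-1\}^n$ let
$\Gamma_{\mathbf j}=\Gamma_{j_1}\otimes\dots\otimes\Gamma_{j_n}$ and
$|\mathbf j|=\sum_i\max\{j_i,0\}$. These projections are mutually
orthogonal and sum to the identity. The one with
$\mathbf j=(-1,\dots,-1)$ takes the mean. Each of the others belongs to a
layer with $2^{|\mathbf j|}$ blocks.

The function $\chi$ is a tensor product of $n$ functions with values in
$\{0,1\}$, each of which changes its value at most twice. Therefore
$\|\Gamma_{\mathbf j}\chi\|^2\le2^{n-|\mathbf j|}$. We apply
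Lemma~\ref{lem:primal} to the at most $(K+1)^n$ layers with
$|\mathbf j|<K$, taking $\rho_\Lambda=2^{n/2}$ and
$\rho_0^2=CK^{n-1}2^{-K}$. This gives
$\delta\le CK^n/M\le C\tau^2(\log(2/\tau))^n$.
\end{proof}

\section{Dual certificates beyond the volume bound}\label{sec:dual}

The volume bound comes from integrating the constraint $L(m_z-1)\ge0$ over
$z$. We integrate $L((m_z-1)(1-F_z)^2)\ge0$ instead, where $F_z$ is a
linear combination of approximate indicators of the events that small
cells are occupied. Higher steps allow larger cells.

\subsection{A certificate built from cells}

For $t=2$ put $q=\ell=1$ and $\psi(x)=x$. For $t\ge3$ put
$q=\lfloor(t-1)/2\rfloor$ and $\ell=\lfloor(q+1)^2/2\rfloor\ge2$, and
define $\psi$ through the Fej\'er kernel by
\[
 \psi(\ell\sin^2\vartheta)
 =1-\Big(\frac{\sin((q+1)\vartheta)}{(q+1)\sin\vartheta}\Big)^2 .
\]
This is a polynomial of degree $q$ with $\psi(0)=0$ and $0\le\psi\le1$ on
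$[0,\ell]$. On $[1,\ell]$ we have $1-\psi\le\ell/(q+1)^2\le1/2$. In all
cases $\ell\ge t^2/16$.

If $h\ge\eps$, a ball of radius $h$ splits into at most $C(h/\eps)^n$
Borel sets of diameter less than $2\eps$. If $h<\eps$, the ball is itself
such a set. So there is a constant $c_1\in(0,1)$ such that $\ell$ sets
suffice whenever $h\le c_1\ell^{1/n}\eps$. We take
\begin{equation}\label{eq:h}
 h=\min\{h_0,\;c_1\ell^{1/n}\eps\}\ge c\,\tau^{2/n},
\end{equation}
where $h_0\le1/2$ is a small constant to be chosen later. Let
$y_1,\dots,y_M$ be a maximal $h$-separated set in $X$; in this section $M$
denotes its size, so $M\asymp h^{-n}$. Partition $X$ into Borel cells
$V_i\subseteq\Bb(y_i,h)$.

The next lemma reduces the lower bounds to a problem about functions on
$X$.

\begin{lemma}\label{lem:dual}
Let $b_1,\dots,b_M$ be bounded Borel functions on $X$, and let
$\theta,\beta,\eta\ge0$. Suppose that
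\begin{enumerate}
\item[(i)] $\int b_i\,d\omega=\theta$ for all $i$,
\item[(ii)] $\int_{\Bb(x,r)}b_i\,d\omega\ge
 \beta+(\theta+\eta)\mathbf 1_{V_i}(x)$ for all $i$ and all $x\in X$,
\item[(iii)] $\int(\sum_iw_ib_i)^2\,d\omega\le2\beta\sum_iw_i^2$ for all
 $w\in\R^M$.
\end{enumerate}
Then $\las_t\ge(1+\eta)/\omega_r$.
\end{lemma}

\begin{proof}
Let $L$ be feasible. Put $u_i=m_{V_i}$ and $\psi_i=\psi(u_i)$. For every
bounded Borel function $\phi\ge0$ we have
\begin{equation}\label{eq:four}
\begin{aligned}
 L(m_\phi\psi_i)&\ge0,& L(m\psi_i)&\ge L(m\psi_i^2),\\
 L(u_i\psi_i)&\ge L(\psi_i),\qquad& L(u_i\psi_i)&\ge\tfrac12L(u_i).
\end{aligned}
\end{equation}
For $t=2$ this follows from $\psi_i=u_i=u_i^2$ and
Lemma~\ref{lem:sos}(a). For $t\ge3$, Lemma~\ref{lem:sos}(b) shows that
$\psi_i$ and $\psi_i-\psi_i^2$ lie in $\Sigma_{2q}\subseteq\Sigma_{t-1}$,
which gives the first line. Applied to the polynomials $(x-1)\psi(x)/x$
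and $\psi(x)-1/2$, it shows that $(u_i-1)\psi_i$ and $u_i(\psi_i-1/2)$ lie
in $\Sigma_{q+1}\subseteq\Sigma_t$, which gives the second line.

The polynomial $F_z=\sum_ib_i(z)\psi_i$ has degree at most $q\le t-1$, and
$(m-m_z+1)F_z^2\in\Sigma_t$. Hence
\[
 0\le L\big((m_z-1)(1-F_z)^2\big)
 \le L(m_z-1)-2L((m_z-1)F_z)+L(mF_z^2).
\]
We integrate over $z$ and use Fubini's theorem. Let $\kappa_i(x)$ be the
left-hand side of (ii). Then $\int m_z\,d\omega(z)=\omega_rm$ and
$\int m_zb_i(z)\,d\omega(z)=m_{\kappa_i}$. By (iii), the polynomial
$2\beta\sum_i\psi_i^2-\int F_z^2\,d\omega(z)$ is a positive semidefinite
quadratic form in the $\psi_i$, so it lies in $\Sigma_q$. Using (i), (ii)
and \eqref{eq:four} we obtain
\[
\begin{split}
 \omega_rL(m)-1
 &\ge2\sum_i\big(L(m_{\kappa_i}\psi_i)-\theta L(\psi_i)
   -\beta L(m\psi_i^2)\big)\\
 &\ge2\sum_i\big((\theta+\eta)L(u_i\psi_i)-\theta L(\psi_i)\big)\\
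 &\ge2\eta\sum_iL(u_i\psi_i)\;\ge\;\eta L(m).
\end{split}
\]
Since $L(m)\ge0$, this first gives $L(m)\ge1/\omega_r\ge1$, and then
$\omega_rL(m)\ge1+\eta$.
\end{proof}

\subsection{Caps}

On the sphere we need a kernel whose integrals over caps of radius $r$
form a bump of height and width $h$, with a very small negative part.

\begin{lemma}\label{lem:kernel}
Let $X=S^n$ with $n\ge2$, and let $0<r<\pi$, $r\ne\pi/2$. There are
constants $c_2,C_2>0$ such that for every $0<h\le1/2$ there is a
continuous kernel $H$ on $X$ with the following properties.
\begin{enumerate}
\item[(a)] $\int H(y,z)\,d\omega(z)=0$ for all $y$.
\item[(b)] $\int_{\Bb(x,r)}H(y,z)\,d\omega(z)\ge
 c_2h\,\mathbf 1_{\Bb(y,h)}(x)-C_2h^{(n+1)/2}$ for all $x,y$.
\item[(c)] $\int(\sum_iw_iH(y_i,z))^2\,d\omega(z)\le C_2h\sum_iw_i^2$ for
 all $h$-separated points $y_i$ and all real $w_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
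We first recall some classical facts; see \cite{DX,Sze}. Put
$\nu=(n-1)/2$. The reproducing kernel of the spherical harmonics of degree
$k$ is $Y_k(x,y)=\frac{k+\nu}\nu C_k^\nu(x\cdot y)$, where $C_k^\nu$ is
the Gegenbauer polynomial. For $k\ge1$ we have $|C_k^\nu|\le Ck^{n-2}$ on
$[-1,1]$. For $u=d(x,y)$, complex $|\zeta|<1$ and $0<s<1$,
\begin{align}
 \sum_{k\ge0}\zeta^kC_k^\nu(\cos u)
  &=(1-\zeta e^{iu})^{-\nu}(1-\zeta e^{-iu})^{-\nu},\label{eq:gen}\\
 \sum_{k\ge0}s^kY_k(x,y)
  &=\frac{1-s^2}{(1-2s\cos u+s^2)^{(n+1)/2}}.\label{eq:poisson}
\end{align}
By the Funk--Hecke formula,
$\int_{\Bb(x,r)}Y_k(y,z)\,d\omega(z)=\gamma_kY_k(x,y)$. By Rodrigues'
formula, for $k\ge1$ the number $\gamma_k$ is a positive constant times
$P_{k-1}(\cos r)/P_{k-1}(1)$, where $P_j$ is the Jacobi polynomial with
parameters $(n/2,n/2)$. So Darboux's formula \cite[Theorem 8.21.8]{Sze}
gives, with a constant $c_0>0$,
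\[
 \gamma_k=c_0k^{-(n+1)/2}\big(\cos\varphi_k+O(1/k)\big),\qquad
 \varphi_k=(k+\nu)r-\frac{(n+1)\pi}4 .
\]
Call $k\ge1$ \emph{good} if $|\cos\varphi_k|\ge C_0/k$. We fix $C_0$ so
large that $|\gamma_k|\ge\frac12c_0k^{-(n+1)/2}|\cos\varphi_k|$ for all
good $k$.

Next we choose a weight that suppresses the other degrees. Since
$2r\notin\pi\Z$, there are distinct positive integers $j_1,\dots,j_n$ with
$2j_lr\notin\pi\Z$. The Vandermonde system
\[
 \sum_la_l=-1,\qquad\sum_la_lj_l^{2p}=0\quad(1\le p\le n-1)
\]
has a real solution. The function
\[
 W(\varphi)=1+\sum_{l=1}^na_l\cos\big(2j_l(\varphi-\pi/2)\big)
\]
is $\pi$-periodic and vanishes to order at least $2n$ at $\pi/2$. Hence
$|W(\varphi)|\le C|\cos\varphi|^{2n}$.

Let $s=1-h$ and define
\[
 H=\sum_{k\text{ good}}H_kY_k,\qquad
 H_k=\frac{\nu\,h^ns^kW(\varphi_k)}{(k+\nu)\gamma_k}.
\]
Then $|H_k|\le Ch^nk^{(n-1)/2}s^k$. So the series converges uniformly, and
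(a) holds because it has no term of degree zero.

The integral in (b) equals
$h^n\sum_{k\text{ good}}s^kW(\varphi_k)C_k^\nu(\cos u)$. For $k\ge1$ not
good we have $|W(\varphi_k)|\le Ck^{-2n}$. So extending the sum to all
$k\ge0$ changes it by $O(1)$. We evaluate the extended sum with
\eqref{eq:gen}. The constant term of $W$ contributes
\[
 \big(h^2+4s\sin^2(u/2)\big)^{-\nu},
\]
which is positive, and at least $(2h^2)^{-\nu}$ when $u\le h$. The $l$-th
cosine contributes, in absolute value, at most
\[
 |a_l|\;|1-se^{i(2j_lr+u)}|^{-\nu}\;|1-se^{i(2j_lr-u)}|^{-\nu}.
\]
Both distances from $1$ are at least $h$. The two angles add up to
$4j_lr\notin2\pi\Z$, so one of the distances is at least $c$. This
contribution is therefore $O(h^{-\nu})$. As $h^{n-2\nu}=h$ and
$h^{n-\nu}=h^{(n+1)/2}$, part (b) follows.

For (c), note that $(hk)^{n-1}s^k\le C$, so $H_k^2\le Ch^{n+1}s^k$. The
kernels $Y_k$ are positive definite, and thus
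\[
 \int\Big(\sum_iw_iH(y_i,z)\Big)^2d\omega(z)
 =\sum_kH_k^2\sum_{i,j}w_iw_jY_k(y_i,y_j)
 \le Ch^{n+1}\sum_{i,j}w_iw_j\sum_{k\ge0}s^kY_k(y_i,y_j).
\]
By \eqref{eq:poisson} the innermost sum is positive and at most
$Ch^{-n}(1+d(y_i,y_j)/h)^{-n-1}$. For $h$-separated points, the symmetric
matrix with these entries has row sums at most $Ch^{-n}$. This bounds its
largest eigenvalue and proves (c).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sphere}]
We apply Lemma~\ref{lem:dual} with
\[
 b_i=\theta+\sigma H(y_i,\cdot),\qquad
 \theta=\frac{\omega_r}{2M},\qquad
 \beta=\frac{\theta\omega_r}2,\qquad
 \sigma=c_3h^{(n-1)/2}.
\]
Since $\beta\asymp h^n$, we can choose the constant $c_3>0$, independently
of $h_0$, so that $C_2\sigma h^{(n+1)/2}\le\beta$ and
$C_2\sigma^2h\le\beta$. Condition (i) follows from
Lemma~\ref{lem:kernel}(a). By (a) and (c), the left-hand side of (iii) is
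at most $(\theta^2M+C_2\sigma^2h)\sum_iw_i^2\le2\beta\sum_iw_i^2$. By (b),
condition (ii) holds with
\[
 \eta=c_2c_3h^{(n+1)/2}-\theta .
\]
We have $\theta\le Ch^n$ and $n>(n+1)/2$. So
$\eta\ge\frac12c_2c_3h^{(n+1)/2}$ once $h_0$ is small enough. By
\eqref{eq:h} this is at least $c\tau^{1+1/n}$.
\end{proof}

\subsection{Cubes}

On the torus a single function, independent of $h$, is enough.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:torus}]
Define $f$ on $\R/\Z$ by $f(z)=1$ for $|z|\le r$ and
$f(z)=-\sin(\pi(z-r)/r)$ for $r<z<1-r$. Since $1/(2r)\notin\Z$,
\[
 \int_r^{1-r}f(z)\,dz=-\frac r\pi\big(1-\cos(\pi/r)\big)<0 .
\]
The integral of $f$ over any arc of length $2r$ is nonnegative. Indeed, if
the arc meets $[-r,r]$ in measure $u$, then the rest of it is an interval
of length $2r-u$. The sine has period $2r$, mean zero and absolute value
at most $1$, so this interval contributes at least $-u$.

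Let $b(z)=f(z_1)\prod_{j\ge2}\mathbf 1_{[-r,r]}(z_j)$ and
$\kappa(x)=\int_{\Bb(x,r)}b\,d\omega$. The function $\kappa$ is continuous
and nonnegative. Its mean is $\omega_r\int b\,d\omega$, so
$\int b\,d\omega\ge0$. Moreover $\kappa(0)=\int b\,d\omega+3c_4$ with a
constant $c_4>0$. Choose $h_0$ so that
$\kappa\ge\int b\,d\omega+2c_4$ on $\Bb(0,h_0)$, and put
\[
 b_i(z)=\frac\sigma M\big(b(z-y_i)+c_4\big),\qquad
 \sigma=\frac{2c_4\omega_r}{(1+c_4)^2}.
\]
Conditions (i) and (ii) of Lemma~\ref{lem:dual} hold with
\[
 \theta=\frac\sigma M\Big(\int b\,d\omega+c_4\Big),\qquad
 \beta=\frac{\sigma c_4\omega_r}M,\qquad
 \eta=\frac{\sigma c_4}M .
\]
Condition (iii) follows from $|b_i|\le\sigma(1+c_4)/M$ and the
Cauchy--Schwarz inequality. By \eqref{eq:h} we have
$\eta\ge ch^n\ge c\tau^2$.
\end{proof}

We close with a comment on strengthening the hierarchy. Both theorems
remain true if one also imposes $L(F)\ge0$ for all products
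$F=(m_{z_1}-1)\cdots(m_{z_k}-1)f^2$ with $k\ge2$ and $k+2\deg f\le2t$.
These constraints hold for every covering, so only the solution of
Lemma~\ref{lem:primal} has to be checked. For it, \eqref{eq:three} gives
$|L_0(F)|\le CT$ uniformly in $k$, while
$\eta\,\E F(R)\ge\eta(M-1)^2T\ge C_1T/4$. Thus multiplying the covering
constraints does not change the order of the gain on the sphere. We leave
open how the constants depend on $n$ and $r$, and whether the logarithmic
factor in Theorem~\ref{thm:torus} is needed.

\end{document}
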